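# Query complexity of inference on power law random simple graphs with BFRY weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries of the adjacency matrix must be read to learn the power law exponent $1+\alpha$ in the generalized random graph of Lee et al. (2017). Its weights are Bertoin–Fujita–Roynette–Yor (BFRY) variables truncated at $n^\beta$, and we take both $\alpha\in(0,1)$ and $\beta\in(0,1/\alpha)$ to be unknown. For every $\kappa\in[0,1)$, we find the exact power of $n$ needed to estimate $\alpha$ with error $o(n^{-\kappa/2})$, locally uniformly in the parameters. We do so both for entries chosen in advance and for entries chosen adaptively. Adaptivity saves the factor $n^{\alpha\beta}$, down to the cost of finding a single link, and three rounds suffice. For uniform minibatches we find the exact exponent needed for consistency, which is strictly larger than that of the best fixed design.

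## 1. Introduction

Network data record whether each pair of objects is linked, so a likelihood on $n$ nodes has order $n^2$ factors. A common way to scale up inference is to inspect only some of the pairs. For heavy-tailed networks it is unclear how much this loses, since a few nodes hold many of the links and a typical pair tells us almost nothing.

Lee et al. (2017) introduced a simple graph model whose degree exponent $1+\alpha$ is set by the discount parameter of truncated BFRY weights. They fit it by stochastic variational inference on minibatches of pairs, with links and non-links treated alike. Here we ask how far the number of inspected pairs can be reduced by any algorithm, when the goal is to learn $\alpha$ and the truncation exponent $\beta$ is also unknown.

We prove lower bounds for fixed and adaptive choices of pairs, and construct estimators that match them up to arbitrarily small powers of $n$. The results cover all admissible $(\alpha,\beta)$ and all polynomial accuracies short of $n^{-1/2}$. As the accuracy approaches $n^{-1/2}$, the exponent for every fixed design approaches $2$, while the adaptive exponent approaches $2-\alpha\beta$. For uniform minibatches we locate the threshold for consistency.

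Our bounds count inspected pairs. They do not apply to an algorithm that is handed the degrees or a list of the links.

## 2. Pair queries on simple graphs

Let $\Theta=\{(\alpha,\beta):0<\alpha<1,\ 0<\beta<1/\alpha\}$. For $\theta=(\alpha,\beta)\in\Theta$, put $C=n^\beta$ and draw $W_1,\dots,W_n$ independently from the density

$$f(w)=Z^{-1}w^{-\alpha-1}(1-e^{-w})\,\mathbf 1\{0<w\le C\}.$$

Given the weights, the entries $X_{ij}$, $i<j$, are independent Bernoulli variables with means $p_L(W_i,W_j)$, where

$$p_\ell(x,y)=\frac{xy}{\ell+xy},\qquad L=\sum_iW_i .$$

This is the model of Lee et al. (2017, §3.2).

A *query* reveals one entry $X_{ij}$. We consider three kinds of possibly randomized procedure:

- A *uniform* procedure queries a uniformly random set of pairs of a given size.
- A *fixed* procedure queries any set chosen independently of the graph.
- An *adaptive* procedure may choose each query using the earlier answers.

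A procedure has *accuracy $\kappa$ on $K\subset\Theta$* if its output satisfies

$$\sup_{\theta\in K}\mathbb P_\theta\{|\hat\alpha-\alpha|>\epsilon n^{-\kappa/2}\}\to0\qquad\text{for every }\epsilon>0 .$$

Accuracy $0$ is uniform consistency. We call $\mu^*(\theta)$ the *query exponent* of a class of procedures at accuracy $\kappa$ if both of the following hold:

1. If $\mu<\mu^*(\theta)$, no procedure in the class with $n^\mu$ queries has accuracy $\kappa$ on any neighborhood of $\theta$.
2. If $K\subset\Theta$ is compact and $\mu>\max_K\mu^*$, some procedure in the class with $n^\mu$ queries has accuracy $\kappa$ on $K$.

The procedure in (2) may depend on $K$, $\mu$ and $\kappa$, but not on the true parameter.

## 3. The cost of learning the discount parameter

Define

$$\mu_0=1-(1-\alpha)\min\{\beta,\,1-\alpha\beta\}.$$

The typical link density of the graph is $n^{-\mu_0+o(1)}$, so $n^{\mu_0}$ is roughly the cost of finding one link.

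**Theorem 3.1.** *For every $\kappa\in[0,1)$, the query exponents of fixed and adaptive procedures are*

$$\mu_{\rm fix}=\max\Big\{\mu_0+\kappa,\ 2-\frac{1-\kappa}{\alpha}\Big\},\qquad \mu_{\rm ad}=\max\{\mu_0,\ \mu_{\rm fix}-\alpha\beta\}.$$

*The adaptive exponent is attained with at most three rounds of queries.*

All proofs are in the supplementary material.

### 3.1. Uniform minibatches

An algorithm that draws independent uniform minibatches of total size $m$ can be simulated by a uniform procedure with $m$ queries. Such algorithms need polynomially more queries before they become consistent.

**Theorem 3.2.** *At accuracy $0$, the query exponent of uniform procedures is*

$$\mu_{\rm unif}=\mu_0+\tfrac12(1-\alpha\beta).$$

Below this threshold, the observed links are pairwise disjoint with high probability. They reveal only the link density, which cannot separate $\alpha$ from $\beta$.

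### 3.2. Interpreting the exponents

For $\alpha=1/2$ and the simple choice $C=n$, the theorems give these costs, up to arbitrarily small powers of $n$:

| Error in $\alpha$ | Uniform | Fixed | Adaptive |
|---|---|---|---|
| $o(1)$ | $n$ | $n^{3/4}$ | $n^{3/4}$ |
| $o(n^{-1/4})$ | at least $n^{5/4}$ | $n^{5/4}$ | $n^{3/4}$ |
| $o(n^{-3/8})$ | at least $n^{3/2}$ | $n^{3/2}$ | $n$ |
| nearly $n^{-1/2}$ | $n^2$ | $n^2$ | $n^{3/2}$ |

The adaptive column shows a jump that occurs at every $\theta$. Below exponent $\mu_0$, consistency is impossible. Immediately above it, one attains the strictly positive accuracy

$$\kappa=\min\{\alpha\beta,\ 1-\alpha(2-\mu_0-\alpha\beta)\}.$$

The saving comes from *hubs*, the nodes with weight close to the scale $C$. They form a fraction of about $C^{-\alpha}$ of the nodes but carry most of the total weight. Querying a node against known hubs is therefore about $C^\alpha$ times more efficient than querying it against arbitrary nodes. The lower bound shows that no other strategy improves on this power.

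## 4. Related work

The generalized random graph is due to Britton et al. (2006). Lee et al. (2017) proposed the BFRY specification and supported their minibatch estimator by experiments, without error bounds.

For fully observed inhomogeneous graphs, Bhattacharjee and Schulte (2022) prove consistency of the Hill estimator. Cirkovic et al. (2024) prove its asymptotic normality using $o(n^{1/(4\alpha+1)}/\log^\alpha n)$ top degrees, for Norros–Reittu multigraphs and for Chung–Lu graphs with tail index above two. Naulet et al. (2021) estimate the tail index of a graphex process by comparing a graph with its subsamples, and Xu et al. (2026) relate that index to an unknown node sampling rate. These papers do not optimize over pair queries.

The closest algorithmic work is that of Eden et al. (2018) and Bishnu et al. (2025), who approximate degree distributions in models that provide neighbor queries. There a link need not be searched for among the non-links. Adaptive pair queries have been studied for community detection (Yun and Proutière, 2014) and planted subgraphs (Huleihel et al., 2021). We know of no earlier matching bounds for learning a power law exponent from pair queries.

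Several ingredients are borrowed:

- Sampling neighbors to reach the degree tail appears in Eom and Jo (2015).
- Our estimator combines subsample comparisons, in the spirit of Naulet et al., with Richardson extrapolation.
- The adaptive lower bound follows the principle that a decision tree learns little if it reveals few inputs (O'Donnell and Servedio, 2007; Schramm and Steif, 2010).
- The uniform lower bound uses local dependence, as in Arratia et al. (1989).

## 5. Inference from few pairs

We use the notation

$$N=nC^{-\alpha},\qquad h=\min\{C,N\},\qquad D=h^{1-\alpha}/N,\qquad m_0=nh^{\alpha-1}=n^{\mu_0}.$$

Here $N$ is the order of the number of hubs, and $nD$ is the order of their degree. For $1\le k\le n$, put

$$b=(n/k)^{1/\alpha},\qquad x_*=\min\{C,N,b\}.$$

When $k=n^\kappa$, we have

$$n^{\mu_{\rm fix}}=kn\,x_*^{\alpha-1},\qquad n^{\mu_{\rm fix}-\alpha\beta}=kN\,x_*^{\alpha-1}.\tag{1}$$

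Our procedures use a bounded number of disjoint blocks of $n'=\lfloor n/\log n\rfloor$ nodes. Sets with different roles come from different blocks. We ignore rounding.

### 5.1. A thinning estimator

Take $u$ *test nodes* and a set of *probes*. Optionally, first query all test nodes against a *screening set* and discard those with no link to it. Put $\gamma=1$ if screening is used and $\gamma=0$ otherwise.

Query each pair of a remaining test node and a probe independently with probability $s$. Fix integers $r$ and $J$. For $i=0,\dots,J$, keep each observed probe link independently with probability $2^{-i}$, and let $M_i$ count the remaining test nodes with exactly $r$ kept links.

Let $P(z)=\sum_{i=0}^Jc_iz^i$ be the multiple of $\prod_{j=0}^{J-1}(z-2^j)$ with $P'(1)=1$. The estimator is

$$\hat\alpha=\gamma-\sum_{i=0}^Jc_i\log_2M_i,\tag{2}$$

with an arbitrary value if some $M_i=0$. The coefficients cancel the bias from saturation of the link probabilities, so the probe weights need not be estimated.

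### 5.2. Finding hubs and a pilot estimate

A *$(u,s)$ scan* takes $u$ row nodes and a block of $n'$ column nodes, and queries each row–column pair independently with probability $s$. Let $Y_i$ be the number of links found in row $i$.

To find $t$ hubs, run a scan with $u=tC^\alpha n^\delta$ and $s=n^\delta/(nD)$, where $\delta>0$ is small. Keep the $t$ rows with the largest counts.

A scan also gives the pilot statistics

$$\hat\rho_j=\frac{\sum_i(Y_i)_j}{u\,(n')_j\,s^j},\qquad j=1,2,$$

where $(y)_j$ denotes a falling factorial.

### 5.3. Three designs

Put $k=n^\kappa$ and $x=x_*n^{-\delta}$.

- **Design I (fixed).** Use a whole block of probes, with $s=1/x$ and $u=kx^\alpha n^{\alpha\delta/2}$.
- **Design II (two rounds, if $x_*\in\{N,b\}$).** Find $t=N/x$ hubs and use them as probes, with $s=1$ and $u$ as in Design I.
- **Design III (three rounds, if $C<\min\{N,b\}$).** Find $t=\max\{1,kn^{2\delta}/C\}$ hubs and use them to screen $u=kn^{1+\delta}/(Ct)$ test nodes. Then use a whole block of probes with $s=1/x$.

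These choices depend on $\theta$. The final procedure runs finitely many of them in parallel and selects one using the pilot statistics.

## 6. Future work

For uniform procedures at $\kappa>0$, our results give the lower bound $\max\{\mu_{\rm unif},\mu_{\rm fix}\}$, and we have not determined the exact exponent. We also leave open the subpolynomial factors and whether the third round is necessary. The estimators are asymptotic constructions and have not been tested on data. It would be useful to build hub-based minibatches into variational inference.

## References

- Arratia, Goldstein and Gordon (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*
- Bhattacharjee and Schulte (2022). Large degrees in scale-free inhomogeneous random graphs. arXiv:1910.01627.
- Bishnu, Chanda and Mishra (2025). On estimating degree distribution in streaming and query models. arXiv:2507.21784.
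- Britton, Deijfen and Martin-Löf (2006). Generating simple random graphs with prescribed degree distribution. *J. Stat. Phys.*
- Cirkovic, Wang and Cline (2024). On tail inference in scale-free inhomogeneous random graphs. arXiv:2410.22703.
- Eden, Jain, Pinar, Ron and Seshadhri (2018). Provable and practical approximations for the degree distribution using sublinear graph samples. arXiv:1710.08607.
- Eom and Jo (2015). Tail-scope: using friends to estimate heavy tails of degree distributions in large-scale complex networks. arXiv:1411.6871.
- Huleihel, Mazumdar and Pal (2021). Random subgraph detection using queries. arXiv:2110.00744.
- Lee, Heaukulani, Ghahramani, James and Choi (2017). Bayesian inference on random simple graphs with power law degree distributions. *ICML*. arXiv:1702.08239.
- Naulet, Roy, Sharma and Veitch (2021). Bootstrap estimators for the tail-index and for the count statistics of graphex processes. arXiv:1712.01745.
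- O'Donnell and Servedio (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.*
- Schramm and Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. Math.*
- Xu, Zeng, Paisley and Zhao (2026). Partially observed sparse graphs: the unknown sampling rate is a tail index. arXiv:2609.26199.
- Yun and Proutière (2014). Community detection via random and adaptive sampling. arXiv:1402.3072.

---

# Supplementary material: Proofs

We first establish a sequence of lemmas and then deduce the two theorems. Estimates are uniform over compact subsets of $\Theta$. The symbols $\lesssim$ and $\asymp$ hide constants, "whp" means with probability tending to one, and TV is total variation distance.

## A. Preliminary lemmas

We have $Z\asymp1$, $\mathbb P\{W\le1\}\asymp1$ and $\mathbb P\{W\ge C/2\}\asymp C^{-\alpha}$. For $1\le a\le C$ and $j=1,2$, integration gives

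$$\mathbb P\{W>a\}\lesssim a^{-\alpha},\qquad \mathbb E[W^j;W\le a]\asymp a^{j-\alpha}.\tag{3}$$

Hence $\bar L:=\mathbb EL\asymp NC$ and $L/\bar L=1+O_P(N^{-1/2})$. Note also that $DC^{-\alpha}=1/m_0$ and $nD\ge h$.

**Lemma 1.** *Let $\ell\in[\bar L/2,2\bar L]$, $d(x)=\mathbb E\,p_\ell(x,W)$ and $\rho_j=\mathbb E[d(W)^j]$. Then $d(x)\lesssim D(x/C)^\alpha$ on $(0,C]$, $d(x)\asymp D$ on $[C/2,C]$, and*

$$1/m_0\lesssim\rho_1\lesssim(\log n)/m_0,\qquad \rho_2\asymp D^2C^{-\alpha}=\frac{n}{m_0^2N}.$$

*Proof.* By (3), $\mathbb E\min\{1,W/a\}\asymp\min\{a,C\}^{1-\alpha}/a$ for $a\ge1$. Taking $a=\ell/x\asymp NC/x$ gives the claims on $d$. The upper bounds on $\rho_j$ follow from $\mathbb EW^\alpha\lesssim\log n$ and $\mathbb EW^{2\alpha}\lesssim C^\alpha$. The lower bounds follow by restricting to $W\ge C/2$. ∎

**Lemma 2.** *Let $\mathbb E\xi=0$ and $|\xi|\le B$. If an observation $O$ takes some fixed value with probability $1-\pi$, then $\mathbb E[\mathbb E(\xi\mid O)^2]\le2B^2\pi$.*

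*Proof.* Let $A$ be the event that $O$ takes that value. Its complement contributes at most $B^2\pi$. The event $A$ contributes at most $B|\mathbb E[\xi;A]|=B|\mathbb E[\xi;A^c]|\le B^2\pi$. ∎

If $1+\xi$ is a likelihood ratio, Lemma 2 bounds the $\chi^2$ divergence between the two laws of $O$. It therefore also bounds their Kullback–Leibler (KL) divergence.

The next lemma bounds the Fisher information of any fixed design by its expected number of links, however many non-links it contains.

**Lemma 3.** *Let the weights be independent with arbitrary laws. For a fixed set $Q$ of pairs and a constant $\ell$, let the entries of $X_Q$ be conditionally independent with means $p_\ell(W_i,W_j)$. For each $i$ in a set $I$, let $\xi_i$ be a centered function of $W_i$ with $|\xi_i|\le B$. Then*

$$\mathbb E\Big[\mathbb E\Big(\sum_{i\in I}\xi_i\,\Big|\,X_Q\Big)^2\Big]\le20B^2\,\mathbb E\#\{\text{links in }Q\text{ meeting }I\}.$$

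*Proof.* Put $F_i=\mathbb E(\xi_i\mid X_Q,W_{-i})$. By Jensen's inequality, the left side is at most $\mathbb E(\sum_iF_i)^2$.

The likelihood factorizes over pairs, so $F_i$ is the conditional mean of $\xi_i$ given the variables $(X_{il},W_l)$ with $il\in Q$. Lemma 2, applied given $W_{-i}$, yields

$$\mathbb EF_i^2\le2B^2\,\mathbb P\{i\text{ has a link in }Q\}.$$

For $j\ne i$, define $F_i^j$ by omitting $(X_{ij},W_j)$ from this conditioning. Thus $F_i^j=F_i$ if $ij\notin Q$. The variable $F_i^j$ is a function of $(X_Q,W_{-j})$ and is independent of $W_j$, so

$$\mathbb E[F_i^jF_j]=\mathbb E[F_i^j\xi_j]=0.$$

Given all weights other than $W_i$ and $W_j$, the variables $F_i^j$ and $F_j^i$ are independent and centered. Consequently,

$$\mathbb E[F_iF_j]=\mathbb E[(F_i-F_i^j)(F_j-F_j^i)].$$

This vanishes unless $ij\in Q$. In that case, condition on $W_{-i}$ and the other queried entries of row $i$. Lemma 2, applied to $\xi_i-F_i^j$ with $O=X_{ij}$, gives

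$$\mathbb E(F_i-F_i^j)^2\le8B^2\,\mathbb P\{X_{ij}=1\}.$$

Apply Cauchy–Schwarz and sum. The diagonal terms contribute the constant $4$, and the other terms contribute $16$. ∎

**Lemma 4.** *Suppose $m$ pairs are chosen independently of the graph, and any two weights have joint density at most $4f\otimes f$. Let $\ell\ge\bar L/2$ be a function of the weights, and let the denominator $L$ satisfy $L/\ell-1=O_P(\zeta)$. If $\zeta\to0$ and $\zeta^2m\log n/m_0\to0$, then replacing $L$ by $\ell$ changes the joint law of the weights and answers by $o(1)$ in TV.*

*Proof.* Shifting the log odds of a Bernoulli($p$) law by $z\in[-1,1]$ gives squared Hellinger distance $O(pz^2)$. Given the weights, the total squared distance is therefore whp at most a constant times

$$\log^2(L/\ell)\sum_{ij\text{ queried}}p_{\bar L/2}(W_i,W_j).$$

By Lemma 1 and Markov's inequality, this is $o_P(1)$. ∎

## B. Lemmas for the lower bounds

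### Two hypotheses

Fix $\theta$ and $1\le k\le n$, and put

$$\varepsilon=\frac1{\sqrt k\,\log^2n},\qquad \eta=\varepsilon\log n,\qquad\text{so that }\eta^2k\to0.$$

We compare the discount and truncation level $(\alpha,C)$ with $(\alpha+\varepsilon,\lambda C)$. Take $\lambda=1$ if $k\ge N$. Otherwise choose $\lambda$ so that

$$\mathbb E_{\alpha+\varepsilon,\lambda C}W=\lambda^2\,\mathbb E_{\alpha,C}W.\tag{4}$$

The log ratio of the two sides is $O(\eta)$ at $\lambda=1$. Its derivative in $\log\lambda$ is $-1-\alpha+o(1)$ for $\lambda\in[1/2,2]$. So there is a solution $\lambda=1+O(\eta)$, and the alternative parameter tends to $\theta$.

Divide the alternative weights by $\lambda$. They then lie in $(0,C]$, and the graph is unchanged if we use the denominator $L=\lambda^{-1}\sum_iW_i$. Their density is proportional to

$$f(w)\,w^{-\varepsilon}\,\frac{1-e^{-\lambda w}}{1-e^{-w}}.$$

Replace $w^{-\varepsilon}$ by $\max\{w,n^{-3/(1-\alpha)}\}^{-\varepsilon}$ and renormalize. This changes the law of all the weights by $O(1/n)$ in TV, and their mean by a factor $1+O(n^{-2})$. The resulting density $f'$ satisfies $f'/f=1+O(\eta)$ uniformly. We use it as the alternative from now on.

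Put $a=\min\{C,b\}$. Call a node *heavy* if its weight exceeds $a$, and *light* otherwise. There are no heavy nodes when $k<N$. Let $H$ record the identities and weights of the heavy nodes, and let $S_H$ be their total weight.

By Lemma 2, the KL divergence between the two laws of $H$ is

$$O(n\eta^2\,\mathbb P\{W>a\})=O(\eta^2k)=o(1).$$

We may therefore give $H$ its null law under both hypotheses.

Given $H$, there are $n_1$ light nodes, with $n_1\gtrsim n$ whp. Their weights $V_1,\dots,V_{n_1}$ are i.i.d. with density $g$ or $g'$, where $g'/g=1+O(\eta)$. Put $\sigma^2=na^{2-\alpha}$. Then

$$n\,|\lambda^{-1}\mathbb E_{g'}V-\mathbb E_gV|=o(\sigma).\tag{5}$$

For $k<N$, this follows from (4). For $k\ge N$, the left side is $O(n\eta a^{1-\alpha})=O(\eta\sqrt k\,\sigma)$.

Every answer depends on every weight through $L$. The following lemma shows that the uninspected nodes hide this dependence.

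**Lemma 5.** *Let $n_2=o(n)$, and condition on $H$ with $n_1\gtrsim n$. There is a law $\nu$, common to both hypotheses, with the following property. Under either hypothesis, replacing $L$ by an independent draw from $\nu$ changes the law of $(V_1,\dots,V_{n_2},L)$ by $o(1)$ in TV.*

*Proof.* Let $\tilde g(w)=\lambda g'(\lambda w)$ be the density of a light summand of $L$ under the alternative. On the common support, $\tilde g/g=1+O(\eta)$. The supports differ by an interval of length $O(\eta a)$, on which both densities are $O(a^{-\alpha-1})$. Thus

$$\int w^2|g-\tilde g|\,dw\lesssim\eta a^{2-\alpha}.$$

Couple $V_i\sim g$ and $\tilde V_i\sim\tilde g$ maximally, independently over $i$. Then $\mathbb E(V_i-\tilde V_i)^2\lesssim\eta a^{2-\alpha}$.

On $[a/3,2a/3]$ we have $\min\{g,\tilde g\}\gtrsim a^{-\alpha-1}$. We can therefore mark each index with probability $\asymp a^{-\alpha}$, in such a way that for a marked index $V_i=\tilde V_i$ is uniform on that interval. Whp, the number $M$ of marked indices above $n_2$ satisfies $M\gtrsim na^{-\alpha}\ge N$.

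The sum of these $M$ uniforms has a unimodal density. By Fourier inversion, its maximum is $O(1/(a\sqrt M))=O(1/\sigma)$. Shifting the sum by $z$ thus changes its law by $O(|z|/\sigma)$ in TV.

Let $\nu$ be the law of

$$Y=S_H+n_2\,\mathbb E_gV+\sum_{i>n_2}V_i.$$

Under the null, $L-Y=\sum_{i\le n_2}(V_i-\mathbb E_gV)$. Under the alternative, one adds $\sum_i(\tilde V_i-V_i)$. By (5) and the coupling bound, both differences are $o_P(\sigma)$. Neither depends on the values of the $M$ uniforms.

Condition on everything except those values and apply the shift bound. This replaces $L$ by $Y$ at TV cost $o(1)$, and $Y$ is independent of the first $n_2$ coupled pairs. ∎

**Lemma 6.** *For a fixed design with $m=o(knx_*^{\alpha-1}/\log n)$ queries, the laws of the answers under the two hypotheses are at TV distance $o(1)$.*

*Proof.* Condition on the design, and set $\ell=\max\{\bar L/2,\ S_H+n_1\mathbb E_gV\}$. By (3) and (5), under both hypotheses $L/\ell-1=O_P(\zeta)$, where

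$$\zeta^2=\frac{\sigma^2}{(NC)^2}=\frac{(a/C)^{2-2\alpha}}{\max\{k,N\}}.$$

Since $h(a/C)^2\le\min\{h,a\}=x_*$, we have

$$\frac{\zeta^2m\log n}{m_0}\le\frac{m\,x_*^{1-\alpha}\log n}{kn}\to0.$$

Lemma 4 lets us use the denominator $\ell$, which is a function of $H$.

Given $H$, interpolate the light density by $g_\tau=g+\tau(g'-g)$, $0\le\tau\le1$. The score of a light weight is $\xi=(g'-g)/g_\tau$, which is centered and $O(\eta)$.

Averaged over $H$, the probability that a given pair is a link with a light endpoint is at most a constant times

$$\min\Big\{\frac{\log n}{m_0},\ \frac{\mathbb E[W;W\le a]\,\mathbb EW}{\bar L}\Big\}\lesssim\frac{x_*^{1-\alpha}\log n}{n}.$$

By Lemma 3, the conditional Fisher information $I_\tau(H)$ of the answers satisfies

$$\mathbb EI_\tau(H)\lesssim\eta^2m\,x_*^{1-\alpha}(\log n)/n=o(\eta^2k).$$

By Cauchy–Schwarz, the derivative in $\tau$ of the conditional probability of any event is at most $I_\tau(H)^{1/2}$ in absolute value. Integrating over $\tau$ and averaging over $H$ proves the claim. ∎

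**Lemma 7.** *For an adaptive procedure with $m=o(kNx_*^{\alpha-1})$ queries, the laws of the transcript under the two hypotheses are at TV distance $o(1)$.*

*Proof.* We may assume that no pair is repeated. Draw i.i.d. variables $R_t$ with $\mathbb P\{R_t\le y\}=y/(1+y)$. The answer to the $t$-th query $ij$ can be generated as $\mathbf 1\{W_iW_j>LR_t\}$. Put $T_t=\bar LR_t/(2C)$, so that

$$\mathbb P\{T_t<y\}\lesssim\min\{1,y/N\}.$$

Consider a simulator that knows $H$, $L$ and the $R_t$. At step $t$, if $T_t<a$, it *inspects* each endpoint whose weight it does not yet know. An inspection reports the weight if it exceeds $T_t$, and otherwise reports only that it does not. The simulator answers $1$ exactly when both weights are known and $W_iW_j>LR_t$.

A weight that remains unknown at step $t$ is at most $T_t$, and then $W_iW_j\le\bar LR_t/2$. So all the simulated answers are correct when $L\ge\bar L/2$, which holds whp.

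The expected number of steps with $T_t<a$ is at most a constant times

$$m\min\{1,a/N\}=mx_*/N=o(kx_*^\alpha)=o(n).$$

Choose $n_2=o(n)$ so that whp at most $n_2$ nodes are inspected, and stop the simulator before it exceeds this number.

The uninspected light weights enter only through the symmetric function $L$, so they remain exchangeable given the past. We may thus assign $V_1,V_2,\dots$ to the light nodes in order of first inspection. Apart from $H$ and independent randomness, the simulation is now a function of $(V_1,\dots,V_{n_2},L)$. By Lemma 5, we may replace $L$ by an independent variable with the same law under both hypotheses.

Only the inspections now distinguish the hypotheses. Given the past, an unknown weight has density $g$ or $g'$ conditioned on some interval $(0,y]$. The ratio of these conditional densities is still $1+O(\eta)$. By Lemma 2, an inspection at step $t$ contributes KL divergence at most

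$$O(\eta^2)\,\mathbb P_g\{V>T_t\mid V\le y,\,T_t\}\le O(\eta^2)\,\mathbb P_g\{V>T_t\mid T_t\}.$$

By the chain rule and (3), the total divergence is at most a constant times

$$\eta^2m\,\mathbb E_g\min\{1,V/N\}\lesssim\eta^2m\,x_*^{1-\alpha}/N=o(\eta^2k).$$

Pinsker's inequality completes the proof. ∎

## C. Lemmas for the upper bounds

Our procedures touch only $o(n)$ predetermined nodes. Apply Lemma 5 with $k=1$, so that all nodes are light. At TV cost $o(1)$, we may take the denominator to be independent of the weights of the touched nodes. It therefore suffices to work with i.i.d. weights and a constant denominator $\ell$, uniformly over $\ell\in[\bar L/2,2\bar L]$. We do so in this section, where $c>0$ is a constant.

**Lemma 8.** *In Section 5.1, condition on the probe and screening weights, and let $v$ and $v'$ be their respective sums divided by $\ell$. Put*

$$x_0=\frac1{sv},\qquad \Lambda=u\,x_0^{-\alpha}(v'x_0)^\gamma,$$

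*where the last factor is $1$ without screening. Suppose that $n^c\le x_0\le hn^{-c}$, that $\Lambda\to\infty$, and that $v'x_0\le n^{-c}$ if screening is used. If $r=J=\lceil2/c\rceil+1$, then $\hat\alpha-\alpha=O_P(\Lambda^{-1/2})$.*

*Proof.* For a probe $j$, write $v_j=W_j/\ell\lesssim1/N$ and $\pi_j=v_j/v$. Then $\sum_j\pi_j=1$ and $\pi_j\le x_0v_j\lesssim n^{-c}$.

At thinning level $z=2^i$, a test node of weight $w=zx_0y$ has a kept link to probe $j$ with probability

$$q_j(y,z)=\frac{y\pi_j}{1+zyx_0v_j}.$$

It has exactly $r$ kept links with probability

$$\Phi(y,z)=\prod_j(1-q_j)\sum_{|A|=r}\prod_{j\in A}\frac{q_j}{1-q_j}.$$

If screening is used, the node independently survives with probability $1-\prod_l(1+wW_l/\ell)^{-1}$, where $l$ ranges over the screening set. Write this probability as $v'w\,\chi(w)$. The function $\chi$ is analytic and equals $1+O(|w|v')$ when $|w|v'$ is small. Changing variables gives

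$$\mathbb EM_i=\frac{\Lambda z^{\gamma-\alpha}}{Z}\int_0^{C/(zx_0)}y^{\gamma-\alpha-1}(1-e^{-zx_0y})\,\chi(zx_0y)^\gamma\,\Phi(y,z)\,dy.\tag{6}$$

Now let $z$ be complex with $|z|\le n^{c/2}$, and let $0<y\le\log^2n$. Uniformly, $q_j=y\pi_j(1+O(n^{-c/3}))$. Also $\sum_{|A|=r}\prod_{j\in A}\pi_j\to1/r!$, since $\max_j\pi_j\to0$. It follows that

$$\Phi(y,z)=(1+o(1))\,e^{-y}y^r/r!$$

uniformly. Therefore

$$G(z):=\int_0^{\log^2n}y^{\gamma-\alpha-1}\chi(zx_0y)^\gamma\,\Phi(y,z)\,dy$$

is analytic on this disc, and equals $(1+o(1))\Gamma(r+\gamma-\alpha)/r!$ there. So $\log G$ is analytic and bounded. By Cauchy's estimates, on $[1,2^J]$ it equals a polynomial of degree less than $J$, up to an error $O(n^{-cJ/2})=O(1/n)$.

For real $z\in[1,2^J]$, the integral in (6) is $G(z)+O(1/n)$, for two reasons:

- When $y>\log^2n$, monotonicity gives $\sum_jq_j\ge\frac12\log^2n$. By a Chernoff bound, this range contributes less than any power of $1/n$.
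- Removing the factor $1-e^{-zx_0y}$ costs $O(x_0^{-(r+\gamma-\alpha)})=O(1/n)$.

Hence there is a polynomial $P_1$ of degree less than $J$ such that

$$\log_2\mathbb EM_i=i(\gamma-\alpha)+P_1(2^i)+O(1/n).$$

Each $M_i$ is binomial with mean $\asymp\Lambda$, so $\log_2M_i=\log_2\mathbb EM_i+O_P(\Lambda^{-1/2})$. By construction, $\sum_ic_iP_1(2^i)=0$ and $\sum_iic_i=1$. Substituting in (2) and using $\Lambda\le n$ gives the result. ∎

**Lemma 9.** *Consider a $(u,s)$ scan with $u\le n'$.*

1. *If $uC^{-\alpha}\ge tn^c$ and $snD\ge n^c$, then whp the $t$ rows with the largest counts all have weight at least $C/\log n$.*
2. *Always $\hat\rho_j\le\rho_j\log n$ whp, for $j=1,2$. If $uC^{-\alpha}\min\{1,(snD)^2\}\ge n^c$, then also $\hat\rho_j\gtrsim D^jC^{-\alpha}$ whp.*

*Proof.* Given the columns, a row of weight $w$ has mean count $y(w)=s\sum_jp_\ell(w,W_j)$, which increases in $w$. By Lemma 1 and Chebyshev's inequality, $y(C/2)\gtrsim sn'D$ whp. By Lemma 1 and Markov's inequality, $y(C/\log n)=o_P(sn'D)$.

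For (1), Chernoff and union bounds show that whp every row of weight at least $C/2$ outranks every row of weight below $C/\log n$. Whp there are at least $t$ rows of the first kind.

For (2), $\hat\rho_j$ is unbiased for $\rho_j$, so Markov's inequality gives the upper bound. For the lower bound, condition on the columns. The count of a row of weight at least $C/2$ dominates a sum $Y^\circ$ of independent Bernoulli variables, with total mean $y=y(C/2)$ and individual means at most $s=o(y)$. Thus

$$\mathbb E(Y^\circ)_j\ge y^j/2,\qquad \mathbb E[(Y^\circ)_j^2]\lesssim y^j+y^{2j}.$$

The rows are conditionally independent, and each has weight at least $C/2$ with probability $\asymp C^{-\alpha}$. Chebyshev's inequality gives $\sum_i(Y_i)_j\gtrsim uC^{-\alpha}y^j$ whp. ∎

**Lemma 10.** *Let $K\subset\Theta$ be compact. Suppose finitely many scans are run, and at every $\theta\in K$ one of them satisfies the condition in Lemma 9(2). Then they yield a uniformly consistent estimator $\hat\theta\in K$.*

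*Proof.* Take the maximum of each $\hat\rho_j$ over the scans. By Lemmas 1 and 9,

$$\frac1{\log n}\Big(-\log\hat\rho_1,\ \log\frac{\hat\rho_2}{\hat\rho_1^2}\Big)\to(\mu_0,\alpha\beta)$$

in probability, uniformly on $K$. When $\alpha\beta$ is held fixed, $\mu_0$ is strictly increasing in $\alpha$. So $\theta\mapsto(\mu_0,\alpha\beta)$ is continuous and injective, and has a uniformly continuous inverse on the image of $K$. Choose $\hat\theta\in K$ whose image is nearest to the displayed statistic. ∎

## D. Proofs of the theorems

### Proof of Theorem 3.1

**Lower bounds.** Suppose first that $\mu<\mu_0(\theta)$. The pairs that a procedure would query if every answer were zero form a set independent of the graph. By Lemma 1, this set contains a link with probability at most $o(1)+O(n^\mu\log n/m_0)=o(1)$. The same holds at a nearby parameter with a different $\alpha$. Consistency is therefore impossible. This settles $\kappa=0$, where $\mu_{\rm fix}=\mu_{\rm ad}=\mu_0$.

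For $\kappa>0$, take $k=n^\kappa/\log^4n$ in Section B, so that $\varepsilon=n^{-\kappa/2}$. By (1), Lemma 6 applies when $\mu<\mu_{\rm fix}$, and Lemma 7 applies when $\mu<\mu_{\rm fix}-\alpha\beta$. The alternative eventually lies in any given neighborhood of $\theta$. The TV distance tends to zero, so no estimator is whp within $\varepsilon/3$ of the truth under both hypotheses.

**Upper bounds near one parameter.** Tune the designs at $\theta_0\in K$, with $k=n^\kappa$. Take $\delta$ small enough that $x\ge n^{2\delta}$. In Design III, where $k<N$, also require $kn^{2\delta}\le N$. We first check the designs when the true parameter is $\theta_0$, writing $\approx$ for equality up to powers of $\log n$.

A whole block of probes has $v\approx1$ whp, by Chebyshev's inequality. If $t\le Nn^{-2\delta}$, the hub search fits within a block and has expected cost at most $tm_0n^{2\delta}$. By Lemma 9(1), the total weight of the selected hubs, divided by $\ell$, is $\approx t/N$ whp.

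*Design I.* Here $u\le n^{1-\alpha\delta/2}$, $x_0\approx x$ and $\Lambda\approx kn^{\alpha\delta/2}$. The expected cost is at most $un/x\le n^{\mu_{\rm fix}+\delta}$.

*Design II.* Here $n^\delta\le t\le Nn^{-2\delta}$, and $u$, $x_0$ and $\Lambda$ are as in Design I. Probing costs $ut\le n^{\mu_{\rm fix}-\alpha\beta+\delta}$. The hub search costs at most $n^{3\delta}m_0N/x_*$. If $x_*=N$, this equals $n^{3\delta}m_0$. If $x_*=b$, it is at most

$$n^{3\delta}nN/b=n^{3\delta}kNb^{\alpha-1}=n^{\mu_{\rm fix}-\alpha\beta+3\delta}.$$

*Design III.* Here $tC\le N$, so $t\le Nn^{-2\delta}$. We also have $u\le n^{1-\delta}$ and

$$x_0\approx x,\qquad v'x_0\approx tx/N\le n^{-\delta},\qquad \Lambda\approx kn^{\alpha\delta}.$$

The hub search costs at most $n^{4\delta}(m_0+kn/C)$, and screening costs $kn^{1+\delta}/C$. The expected number of surviving test nodes is at most $uv'\,\mathbb EW\lesssim kn^\delta$. Each costs at most $n/x$ further queries in expectation. Since $kn/C=n^{\mu_{\rm fix}-\alpha\beta}$, the total expected cost is $O(n^{\mu_{\rm ad}+4\delta})$.

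In all three designs, Lemma 8 applies with $c=\delta/2$, and $\Lambda/k$ is at least a positive power of $n$. The error is therefore $o_P(n^{-\kappa/2})$.

Add to the first round a pilot scan with $u=C^\alpha n^\delta$ and $s=n^\delta/(nD)$. It has expected cost at most $m_0n^{2\delta}$ and satisfies the condition in Lemma 9(2). Choose $\delta$ so small that all the cost exponents are below $\mu$.

Each requirement of Lemmas 8 and 9, and each accuracy and cost bound, now holds with a polynomial margin. With the designs held fixed, the exponents involved are continuous in the true parameter. The conclusions therefore hold uniformly on a neighborhood of $\theta_0$.

**Upper bounds on $K$.** Cover $K$ by finitely many such neighborhoods, and run all their designs in parallel. Choose $\varrho>0$ so that every ball of radius $\varrho$ in $K$ lies in a member of the cover. Compute $\hat\theta$ by Lemma 10, and report the estimate from a member containing the $\varrho$-ball about $\hat\theta$. Whp that member contains the true parameter.

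Finally, stop the procedure if it would exceed $n^\mu$ queries. By Markov's inequality, this happens with probability $o(1)$. ∎

### Proof of Theorem 3.2

**Lower bound.** Let $m=n^\mu$ with $\mu<\mu_{\rm unif}(\theta)$. On a small neighborhood of $\theta$, we have $m\le n^{-c}m_0\sqrt N$ for some $c>0$. Lemma 4, with $\zeta=N^{-1/2}$, lets us replace $L$ by $\bar L$.

Condition on the queried set and order its pairs. A sequential coupling bounds the TV distance between the answers and independent Bernoulli($\rho_1$) variables by

$$\sum_e\mathbb E\big|\mathbb P\{X_e=1\mid X_{<e}\}-\rho_1\big|=\sum_e\sup_{|\phi|\le1}\mathbb E[(X_e-\rho_1)\phi(X_{<e})].$$

Let $A_e$ be the set of earlier pairs that share a node with $e$. Setting their entries to zero inside $\phi$ gives a variable independent of $X_e$. The term for $e$ is therefore at most

$$2\,\mathbb E\Big[(X_e+\rho_1)\sum_{e'\in A_e}X_{e'}\Big]=2|A_e|(\rho_2+\rho_1^2)\le4|A_e|\rho_2 .$$

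For a uniform set of pairs, $\mathbb E\sum_e|A_e|\lesssim m^2/n$. By Lemma 1, the total distance is $O(m^2/(m_0^2N))=o(1)$. Thus, up to $o(1)$ in TV, the experiment depends on the parameter only through $\rho_1$.

It remains to find a nearby parameter with the same $\rho_1$. Choose $\beta_1$ close to $\beta$ with $\mu_0(\alpha,\beta_1)>\mu_0(\alpha,\beta)$. Since $\mu_0$ is continuous and strictly increasing in $\alpha$, a fixed $\alpha'<\alpha$ close to $\alpha$ satisfies

$$\mu_0(\alpha',\beta)<\mu_0(\alpha,\beta)<\mu_0(\alpha',\beta_1).$$

Now $\rho_1=n^{-\mu_0+o(1)}$, and $\rho_1$ is continuous in $\beta$ for each $n$. For large $n$, some $\beta_n$ between $\beta$ and $\beta_1$ therefore gives $\rho_1(\alpha',\beta_n)=\rho_1(\alpha,\beta)$. These two parameters are asymptotically indistinguishable, while their discounts differ by a constant. Uniform consistency is impossible.

**Upper bound.** Let $\mu>\max_K\mu_{\rm unif}$, where we may assume $\mu<2$. Put $s=n^{\mu-2}$. Draw a binomial variable with parameters $\binom n2$ and $s$, which whp is at most $n^\mu$, and keep that many of the queried pairs at random. Up to $o(1)$ in TV, this retains every pair independently with probability $s$.

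Restricting to two blocks gives an $(n',s)$ scan, for which

$$n'C^{-\alpha}\min\{1,(snD)^2\}\asymp\frac1{\log n}\min\Big\{N,\ \frac{n^{2\mu}}{m_0^2N}\Big\}.$$

This is at least a positive power of $n$, uniformly on $K$. Lemma 10 now gives a uniformly consistent estimator. ∎
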